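# ADDITIVE REGRESSION ON THE TRIANGLES OF A SHAPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hilbertian response is regressed on the shape of $b$ landmarks in $\mathbb R^m$, $m\ge2$, through a sum of unknown maps of the shapes of landmark triangles. The triangles may overlap, so the usual density and compactness conditions of additive regression fail. The shape is assumed to have a density bounded away from zero and infinity with respect to Kendall's uniform distribution. It is shown that the only concurvities are identities between logarithms of side ratios along cycles of triangles. The regression map controls every component up to such log-ratios, with a constant free of $b$. For a fixed family of triangles and Hölder smoothness $s>m/2$, the minimax integrated squared risk of a component is of order $n^{-2s/(2s+2)}$ if its triangle lies on no cycle, and $n^{-2s/(2s+m)}$ otherwise. A cycle also multiplies the risk at the worst point by $(\log n)^2$. Finally, for uniformly distributed planar shapes, a family containing a cycle and generic smooth components, local constant smooth backfitting with a common bandwidth $h\to0$ and $\inf_n nh^4>0$ recovers the components no faster than $1/\log n$.

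## 1. Introduction

Landmark shapes are predictors of high dimension. Planar shapes with $b$ landmarks form a manifold of dimension $2b-4$, on which a twice differentiable regression map is estimated with squared error of order $n^{-2/b}$. Jeon, Park and Van Keilegom [8] developed additive models in which the response is Hilbertian and each predictor may be a shape. Their additive structure separates the predictors from one another but leaves each shape whole. We ask whether such a structure can be placed inside a shape. The smallest part of a configuration that has a shape of its own is a triangle, which leads to the model

$$Y=F(X)+\epsilon,\qquad F(X)=f_0+\sum_{T\in\mathcal T}f_T(X_T).\tag{1.1}$$

Here $X$ is a shape, $\mathcal T$ is a family of triples of landmarks, and $X_T$ is the shape of the triple $T$. The response takes values in a separable Hilbert space $\mathbb H\ne\{0\}$, whose addition we write as $+$. The family may be a triangulation of the object or the set of all triples.

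Each $X_T$ is two-dimensional, but these predictors are strongly dependent. With $z_{ij}=z_i-z_j$ denoting the difference of two landmarks, the identity

$$\log\frac{|z_{12}|}{|z_{13}|}+\log\frac{|z_{13}|}{|z_{14}|}+\log\frac{|z_{14}|}{|z_{12}|}=0\tag{1.2}$$

is an exact additive relation among three triangle shapes. Such a relation is called a concurvity [2]. We prove that, for a shape distribution comparable to the uniform one, all concurvities are of this kind. The logarithms are unbounded, so they do not destroy the identifiability of smooth components. They do change the minimax rates, which we determine for smoothness $s>m/2$. For twice differentiable components and landmarks in $\mathbb R^3$, the squared risk of a component is of order $n^{-2/3}$ or $n^{-4/7}$, depending only on whether its triangle lies on a cycle. In the plane it is of order $n^{-2/3}$ in both cases, whereas smooth backfitting can have squared error at least of order $(\log n)^{-2}$.

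The theory of smooth backfitting [12, 7, 8, 9] relies on regular pairwise densities. Recent minimax results for dependent designs assume a joint density bounded above and below [5]. More abstract approaches assume compact conditional expectation operators [1] or a positive angle between the component spaces [22]. These conditions fail for a family of triangles containing a cycle. In shape analysis, logarithms of distances and triangulations were used by Rao and Suryawanshi [15, 16]. Shapes have entered regression as unstructured predictors [17, 8] and as responses in additive models [18]. The closest analogue of our stability inequality that we know is the coercivity condition for pairwise interaction functions of particle systems [11]. We are not aware of an earlier theory for (1.1).

Several of our tools are borrowed. We use the Hoeffding decomposition [4], and we classify relations by differentiation, as is done for abelian relations in web geometry [14]. Smoothing an undersmoothed additive fit is the device of [6, 22].

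Section 2 treats identifiability and stability. Section 3 constructs the estimators. Section 4 gives their rates, the matching lower bounds and the result on smooth backfitting. Section 5 discusses the scope of the results. All proofs are in the Supplementary Material at the end.

## 2. General framework

### 2.1. Triangle shapes

Let $m\ge2$ and $b\ge3$. The shape of $(z_1,\dots,z_b)\in(\mathbb R^m)^b$ is its orbit under translations, dilations and rotations. Kendall's uniform distribution $\nu$ is the law of the shape of $b$ independent $N(0,I_m)$ landmarks. For $m=2$ it is the normalized Riemannian volume measure [10, 3].

For $T=\{i<j<k\}$, put

$$\xi=\frac{z_i-z_j}{\sqrt2},\quad \eta=\frac{2z_k-z_i-z_j}{\sqrt6},\quad w=\frac{O\eta}{|\xi|},\quad u=\frac{(|w|^2-1,\,2w)}{|w|^2+1}\in\mathbb S^m .$$

Here $O=O(\xi)$ is a measurably chosen rotation taking $\xi/|\xi|$ to the first coordinate vector. The shape $X_T$ is the orbit of $u$ under $\Gamma=SO(m-1)$, acting on the last $m-1$ coordinates. The orbit space is $\mathbb S^2$ for $m=2$ and a two-dimensional hemisphere for $m\ge3$. We identify maps of $X_T$ with $\Gamma$-invariant maps on $\mathbb S^m$.

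For Gaussian landmarks, $w$ has density proportional to $(1+|w|^2)^{-m}$, so $u$ has the uniform distribution $\sigma$. We write $\|\cdot\|_2$ for the norms of $L^2(\sigma)$ and $L^2(\nu)$, and we call $g$ *centered* if $\int g\,d\sigma=0$.

Let $|z_e|$ be the length of a side $e\subset T$. Direct calculation gives

$$t_e:=\frac{3|z_e|^2}{\sum_{e'\subset T}|z_{e'}|^2}=1-\langle u,c_e\rangle ,$$

where the three points $c_e=c_{T,e}$ are $(1,0,\dots,0)$ and $(-1/2,\pm\sqrt3/2,0,\dots,0)$. We call $c_e$ a *collision point*, since it is the shape at which the ends of $e$ coincide. Define

$$\ell_e=\log t_e,\qquad \mathcal L_0=\Big\{\sum_{e\subset T}a_e\ell_e:\ \sum_{e\subset T}a_e=0\Big\},\qquad \mathcal L=\mathcal L_0+\{\text{constants}\}.$$

The space $\mathcal L_0$ is spanned by two logarithms of side ratios. Its elements are centered and square integrable. Linear operations on real functions are extended to $\mathbb H$-valued maps coordinatewise, and the coefficients $a_e$ then lie in $\mathbb H$.

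### 2.2. Identifiability and stability

The *incidence graph* of $\mathcal T$ has the triangles of $\mathcal T$ and their sides as vertices, with $T$ joined to $e$ when $e\subset T$. We say that $T$ *lies on a cycle* if it does so in this graph. A *circulation* is an array $(a_{T,e})_{e\subset T\in\mathcal T}$ such that

$$\sum_{e\subset T}a_{T,e}=0\ \text{ for every }T,\qquad \sum_{T\supset e}a_{T,e}=0\ \text{ for every }e.$$

Real circulations form the cycle space of the graph. For a triangulated polygon, its dimension is the number of interior landmarks.

**Theorem 2.1.** *There is a constant $c_m>0$, depending only on $m$, such that for all $b$, $\mathcal T$, $\mathbb H$ and square integrable $f_T$,*

$$\Big\|f_0+\sum_{T\in\mathcal T}f_T(X_T)\Big\|_2^2\ \ge\ c_m\sum_{T\in\mathcal T}\operatorname{dist}^2(f_T,\mathcal L),$$

*where the distance is that of $L^2(\sigma)$.*

**Corollary 2.2.** *Let the $f_T$ be centered and square integrable.*

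(i) *The sum $\sum_Tf_T(X_T)$ is $\nu$-a.e. constant if and only if $f_T=\sum_{e\subset T}a_{T,e}\ell_e$ for a circulation $a$. The constant is then zero.*

(ii) *Bounded centered components are uniquely determined by $F$.*

(iii) *If $T$ lies on no cycle, then $\|f_T\|_2\le C\|F\|_2$, where $C$ depends only on $m$ and $\mathcal T$.*

**Remark 2.1.** The usual compactness argument does not give Theorem 2.1. Let $T$ and $T'$ share the side $e$. The event $\{t_e<r^2\}$ for $T$, the same event for $T'$, and their intersection all have probability of order $r^m$. The normalized indicators of these events tend weakly to zero as $r\to0$, but their inner product does not. Hence the conditional expectation operator between $X_T$ and $X_{T'}$ is not compact. In particular, the integral $\int p_{jk}^2/(p_jp_k)$ familiar from backfitting theory is infinite.

## 3. Methodology

We observe independent copies $(Y^i,X^i)$, $1\le i\le n$, of $(Y,X)$ and write $\mathbb P_n$ for the sample average. Let $\|g\|_{C^s}$ be the infimum of the Hölder norms of order $s$ of the extensions of $g$ to $[-1,1]^{m+1}$. The Hölder norm bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of the highest ones with exponent $s-\lceil s\rceil+1$.

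**Condition (A).** *For given $s>m/2$ and $A\ge1$:*

(A1) *$X$ has an unknown density $p$ with respect to $\nu$, and $A^{-1}\le p\le A$;*

(A2) *$E(\epsilon\mid X)=0$ and $E(\|\epsilon\|^2\mid X)\le A$;*

(A3) *$\|f_0\|\le A$, and each $f_T$ is centered with $\|f_T\|_{C^s}\le A$.*

For $m=2$, (A1) is the condition (A7) of [8] applied to the single predictor $X$. No smoothness of $p$ is required.

### 3.1. Pilot estimator

Let $\Pi_N$ be the space of $\Gamma$-invariant polynomials on $\mathbb S^m$ of degree at most $N$. For $m\ge3$ these are polynomials in the first two coordinates, so $\dim\Pi_N\le(N+1)^2$ for every $m$. Let $V_N$ consist of the functions $g_0+\sum_Tg_T(X_T)$ with $g_0\in\mathbb R$ and centered $g_T\in\Pi_N$. Take $N=\lceil(|\mathcal T|^2n)^{1/(2s)}\rceil$ and consider the observable event

$$\mathcal E_n=\{\mathbb P_nG^2\ge\|G\|_2^2/(2A)\text{ for all }G\in V_N\}.$$

On $\mathcal E_n$, let $\hat F$ be the least squares fit in $V_N$, with coefficients in $\mathbb H$. Its centered components $\hat f_T$ are unique by Corollary 2.2(ii). Off $\mathcal E_n$, all estimators are set to zero.

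### 3.2. Log-ratio correction

Theorem 2.1 does not control the error of $\hat f_T$ in the directions of $\mathcal L_0$. We recover these directions from the fact that $f_T$ has no logarithmic singularity at the collision points.

Let $\bar g(u,\theta)$ be the average of $g$ over the points at geodesic distance $\theta$ from $u$. Choose bounded functions $\varphi$ and $\psi$, supported in $[1/2,1]$, such that

$$\int\varphi=1,\quad \int\psi=0,\quad \int t^j\varphi(t)\,dt=\int t^j\psi(t)\,dt=0\ \ (1\le j\le s),\quad \int\psi(t)\log t\,dt=\tfrac12 .$$

They exist because $\log t$ and the powers of $t$ are linearly independent. Define

$$S_rg(u)=\int\varphi(t)\,\bar g(u,rt)\,dt,\qquad \lambda_e(g)=\int\psi(t)\,\bar g(c_e,rt)\,dt .$$

The $3\times3$ matrix $\Lambda=(\lambda_e(\ell_{e'}))$ is $I+O(r)$, as shown in Lemma S.1. Fix $r_0\le1/2$ such that $\|\Lambda-I\|\le1/2$ for $r\le r_0$. Put

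$$(\alpha_e)_e=\Lambda^{-1}(\lambda_e(g))_e,\qquad R_rg=\sum_{e\subset T}(\alpha_e-\bar\alpha)\ell_e\in\mathcal L_0,$$

where $\bar\alpha$ is the average of the three $\alpha_e$. Thus $R_rg$ is the log-ratio part of $g$ as measured within distance $r$ of the collision points.

Let $M=\lceil n^{1/(2s+2)}\rceil$ and $r=r_0n^{-1/(2s+m)}$, and let $P_M$ be the orthogonal projection onto $\Pi_M+\mathcal L$. Our estimators for integrated and pointwise loss are, respectively,

$$\tilde f_T=P_M\hat f_T-R_r\hat f_T,\qquad \check f_T=S_r(\hat f_T-R_r\hat f_T).\tag{3.1}$$

## 4. Theory

### 4.1. Rates of convergence

The first result allows the number of landmarks to grow with $n$.

**Theorem 4.1.** *Assume* (A) *and let $0<\kappa<(2s-m)/(2s+2m)$. There is a constant $C=C(m,s,A,\kappa)$ such that, for all $n\ge2$, all $b$, all families with $|\mathcal T|\le n^\kappa$ and all $T\in\mathcal T$,*

$$E\operatorname{dist}^2(\tilde f_T-f_T,\mathcal L)\le Cn^{-2s/(2s+2)},\qquad E\|\tilde f_T-f_T\|_2^2\le Cn^{-2s/(2s+m)},$$

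$$\sup_uE\|\check f_T(u)-f_T(u)\|^2\le Cn^{-2s/(2s+m)}(\log n)^2 .$$

We next fix $\mathcal T$ and identify the minimax risks. Let

$$\mathcal R_2(T)=\inf_{g}\sup_{(\mathrm A)}E\|g-f_T\|_2^2,\qquad \mathcal R_*(T)=\sup_u\inf_{g}\sup_{(\mathrm A)}E\|g(u)-f_T(u)\|^2 .$$

The infima are over all estimators, and the inner suprema are over all laws satisfying (1.1) and (A).

**Theorem 4.2.** *Fix $m\ge2$, $s>m/2$, $A\ge1$ and a nonempty family $\mathcal T$. As $n\to\infty$, the minimax risks have the following exact orders.*

| | $\mathcal R_2(T)$ | $\mathcal R_*(T)$ |
|---|---|---|
| $T$ lies on no cycle | $n^{-2s/(2s+2)}$ | $n^{-2s/(2s+m)}$ |
| $T$ lies on a cycle | $n^{-2s/(2s+m)}$ | $n^{-2s/(2s+m)}(\log n)^2$ |

*The second row is attained by* (3.1), *and the first by* (3.1) *with $R_r$ omitted. For every $\mathcal T$, the minimax risk for $F$ in squared $L^2(\nu)$ norm is of order $n^{-2s/(2s+2)}$.*

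The ambient dimension enters because two landmarks are within distance $r$ with probability of order $r^m$. Round off the logarithms in (1.2) at distance $r$ from the collision points and multiply them by $r^s$. The resulting components are smooth and have size $r^s$ over most of the sphere, yet their sum vanishes except on an event of probability $O(r^m)$. For $m\ge3$, a component on a cycle is therefore polynomially harder to estimate than the whole regression map.

### 4.2. Smooth backfitting

Let $m=2$ and $\mathbb H=\mathbb R$. Each $X_T$ is then a point of $\mathbb S^2$, and the estimator of [8] can be applied with the $X_T$ as predictors. Let $K_h(x,u)\ge0$ be a function of the geodesic distance that vanishes beyond distance $h$, is at most $Ch^{-2}$, and satisfies $\int K_h(x,u)\,d\sigma(x)=1$. Pelletier's kernel [13], used in [8], has this form after a change of units.

For a tuple $g=(g_0,(g_T))$, write $g_+(x)=g_0+\sum_Tg_T(x_T)$. The smooth backfitting equations (2.4)–(2.5) of [8] state that

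$$\mathbb P_n\int\{Y-\hat f^{\,\mathrm{sb}}_+(x)\}\,g_+(x)\prod_TK_h(x_T,X_T)\,d\sigma(x_T)=0\tag{4.1}$$

for all square integrable tuples $g$.

**Theorem 4.3.** *Let $m=2$, $\mathbb H=\mathbb R$, $X\sim\nu$ and $E(\epsilon\mid X)=0$. Fix $\mathcal T$ and twice continuously differentiable components such that*

$$J:=\sum_T\sum_{e\subset T}a_{T,e}\,f_T(c_{T,e})\ne0\tag{4.2}$$

*for some circulation $a$. Suppose that $h\to0$ and $\inf_nnh^4>0$. For any measurable, square integrable solution of* (4.1), *put*

$$\mathcal D_n=E\Big\{\sum_T\min_{c\in\mathbb R}\|\hat f^{\,\mathrm{sb}}_T-f_T-c\|_2^2\ \Big|\ X^1,\dots,X^n\Big\}.$$

*Then $1/\mathcal D_n=O_p((\log n)^2)$.*

When the graph has a cycle, (4.2) holds for an open dense set of components. The bandwidth condition includes every common bandwidth allowed by (C2) of [8], which requires $nh^4/\log n\to\infty$. There is no conflict with the theorems of [8], whose density conditions fail here. In the same setting with bounded conditional error variance, $\tilde f_T$ has squared error $O(n^{-2/3})$.

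## 5. Conclusion and discussion

Under (A), an additive structure over triangles removes the number of landmarks from the rates of convergence. The overlap of the triangles affects each component's rate only through whether its triangle lies on a cycle.

The condition (A1) gives positive density to near collisions. If the support of $X$ avoids collisions, the identities of Corollary 2.2(i) can be realized by smooth bounded maps, and components on cycles are no longer identifiable. In the plane, angle sums around interior landmarks may then give further relations. We have not classified the relations for such designs. We have also not treated smoothness $s\le m/2$, adaptation to $s$, or subconfigurations of four or more landmarks.

## SUPPLEMENTARY MATERIAL

Below, $C$ and $c$ are positive constants that may change from line to line.

### S.1. Proof of Theorem 2.1

By summing over coordinates in $\mathbb H$, we may assume $\mathbb H=\mathbb R$. Let $Z_1,\dots,Z_b$ be independent standard Gaussian landmarks, and let $E_i$ integrate out $Z_i$. The operators

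$$Q_T=\prod_{i\in T}(I-E_i)\prod_{i\notin T}E_i$$

are mutually orthogonal projections. Each $Q_T$ annihilates constants and every $f_{T'}$ with $T'\ne T$. Hence $\|F\|_2^2\ge\sum_T\|Q_Tf_T\|_2^2$. It suffices to take $T=\{1,2,3\}$, write $Q=Q_T$, and prove

$$\|Qf\|_2^2\ge c_m\operatorname{dist}^2(f,\mathcal L)\tag{S.1}$$

for square integrable functions $f$ of the triangle shape.

*Step 1: on such functions, the null space of $Q$ is $\mathcal L$.* An element of $\mathcal L$ has the form $c+\sum_ea_e\log|z_e|^2$, so $Q$ annihilates it. Conversely, let $Qf=0$. Then $f$ is a sum of three locally integrable functions, each omitting one landmark. All derivatives below are distributional.

The matrix $W_{ij}=\partial_{z_{1,i}}\partial_{z_{2,j}}f$ does not depend on $z_3$. By translation invariance it is a distribution in $y=z_1-z_2\in\mathbb R^m$, and by dilation invariance it is homogeneous of degree $-2$. Differentiating in $z_1$ shows that $\partial_kW_{ij}$ is symmetric in $(i,k)$. Differentiating in $z_2$ shows that it is symmetric in $(j,k)$. It is therefore symmetric in all three indices. So $W_{ij}-W_{ji}$ is constant, and by homogeneity it is zero.

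Two applications of the Poincaré lemma now give $W=\nabla^2\Phi$ for a distribution $\Phi$ on $\mathbb R^m$. Since $f$ is rotation invariant, averaging $\Phi$ over $SO(m)$ does not change its Hessian. We may thus take $\Phi$ rotation invariant. We have

$$\nabla^2(y\cdot\nabla\Phi)=(y\cdot\nabla+2)W=0 .$$

Hence $y\cdot\nabla\Phi$ is affine and rotation invariant, so it equals a constant $\alpha$. The distribution $\Phi-\alpha\log|y|$ is rotation invariant and homogeneous of degree zero, so it is constant off the origin. It has no additional part supported at the origin, because derivatives of the Dirac mass have degree at most $-m$. Thus $W=\alpha\nabla^2\log|y|$.

The same argument applies to each side. For suitable $a_e$, the function $f^\circ=f-\sum_ea_e\log|z_e|^2$ therefore has vanishing mixed derivatives in any two distinct landmarks. Then $\nabla_{z_i}f^\circ$ depends only on $z_i$. It is constant by translation invariance and zero by rotation invariance. So $f^\circ$ is constant, and dilation invariance of $f$ gives $\sum_ea_e=0$. Hence $f\in\mathcal L$.

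*Step 2: conditioning on one side.* Let $C_ef=E(f\mid Z_i,\,i\in e)$ and $U_e=\{t_e<\delta\}$. We claim that, for some small $\delta>0$ and some $\rho<1$,

$$f\mapsto C_e(f1_{U_e^c})\ \text{ is compact},\qquad \|C_e(f1_{U_e})\|_2^2\le\rho\,\|f1_{U_e}\|_2^2.\tag{S.2}$$

By symmetry take $e=\{1,2\}$, so that $t_e=2/(1+|w|^2)$. Given $(Z_1,Z_2)$, the vector $\eta$ is Gaussian with covariance $(2/3)I_m$. The conditional density of $w$ is therefore at most $C|\xi|^m$. On $U_e^c$, $w$ is bounded and its marginal density is bounded below. The first operator in (S.2) thus has a kernel bounded by $C_\delta|\xi|^m$, and it is Hilbert–Schmidt.

For the second claim, put $\zeta=Z_1+Z_2$ and note that $\xi$ is independent of $(\zeta,\eta)$. Define

$$\mu_1(\zeta)=E(|\eta|^{m/2}\mid\zeta),\qquad \mu_2(|\eta|)=E\{\mu_1(\zeta)\mid\eta\}.$$

The last expectation depends only on $|\eta|$ by rotation invariance. The function $\mu_2$ is continuous, with $\mu_2(x)\le C(1+x^{m/2})$. For a function $g$ of the shape, the Cauchy–Schwarz inequality gives

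$$(C_eg)^2\le E(g^2|w|^{-m/2}\mid Z_1,Z_2)\;|\xi|^{-m/2}\mu_1(\zeta).$$

Taking expectations and using $|w||\xi|=|\eta|$, we get

$$\|C_eg\|_2^2\le E\{g^2|\eta|^{-m/2}\mu_2(|\eta|)\}.$$

The variable $\varrho=(|\xi|^2+|\eta|^2)^{1/2}$ is independent of the shape, and $|\eta|=\varrho(1-t_e/2)^{1/2}$. Hence $\|C_eg\|_2^2\le E\{g^2\gamma(t_e)\}$, where

$$\gamma(t)=E\{\varrho_t^{-m/2}\mu_2(\varrho_t)\},\qquad \varrho_t=\varrho(1-t/2)^{1/2}.$$

By dominated convergence, $\gamma$ is continuous at zero. The density of $\varrho$ is proportional to $x^m$ times the density of $|\eta|$. Therefore

$$\gamma(0)=\frac{E\{|\eta|^{m/2}\mu_2(|\eta|)\}}{E|\eta|^m}=\frac{E\{\mu_1(\zeta)^2\}}{E|\eta|^m}<1 .$$

The inequality is Jensen's, and it is strict because $|\eta|$ is not a function of $\zeta$. This proves (S.2). We also take $\delta$ so small that the three sets $U_e$ are disjoint.

*Step 3: conclusion.* Expanding $Q$ gives

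$$\|Qf\|_2^2=\|f\|_2^2-\sum_e\|C_ef\|_2^2+\sum_i\|E(f\mid Z_i)\|_2^2-(Ef)^2\ \ge\ \|f\|_2^2-\sum_e\|C_ef\|_2^2 .$$

Choose $\tau>0$ with $(1+\tau)\rho<1$. By (S.2) and disjointness,

$$\|Qf\|_2^2\ge\{1-(1+\tau)\rho\}\|f\|_2^2-(1+\tau^{-1})\sum_e\|C_e(f1_{U_e^c})\|_2^2.\tag{S.3}$$

If (S.1) failed, there would be unit vectors $f_k\perp\mathcal L$ with $Qf_k\to0$. By Step 1, every weak limit point of this sequence is zero. The compact terms in (S.3) then tend to zero, which is a contradiction. ∎

### S.2. Proof of Corollary 2.2

If the sum is constant, Theorem 2.1 gives $f_T=\sum_ea_{T,e}\ell_e\in\mathcal L_0$ for every $T$. For components of this form,

$$\sum_Tf_T(X_T)=\sum_e\Big(\sum_{T\supset e}a_{T,e}\Big)\log|z_e|^2 .$$

The functions $1$ and $\log|z_e|$ are linearly independent, since each logarithm is singular on its own collision set. This proves (i). Part (ii) follows because nonzero elements of $\mathcal L_0$ are essentially unbounded.

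For (iii), let $l_{T'}$ be the projection of $f_{T'}$ onto $\mathcal L_0$. Theorem 2.1 gives $\|f_{T'}-l_{T'}\|_2\le C\|F\|_2$ for every $T'$, and hence $\|\sum_{T'}l_{T'}(X_{T'})\|_2\le C\|F\|_2$. A circulation vanishes on every edge of the graph that lies on no cycle. By (i), the linear map $(l_{T'})\mapsto l_T$ therefore vanishes on the null space of $(l_{T'})\mapsto\sum_{T'}l_{T'}(X_{T'})$. In the real case these maps have a finite-dimensional domain, so $\|l_T\|_2\le C\|F\|_2$. The general case follows coordinatewise. ∎

### S.3. Proof of Theorem 4.1

We use two published results.

*Jackson's theorem* [19]. A function $g$ on a cube is within $CN^{-s}\|g\|_{C^s}$, uniformly, of a polynomial of degree at most $N$ that depends linearly on $g$. Testing against unit vectors extends this to $\mathbb H$-valued maps. Averaging over $\Gamma$ gives an invariant approximant on the sphere.

*The matrix Chernoff bound* [20, Theorem 1.1]. Suppose that $\|G\|_\infty^2\le B\,EG(X)^2$ on a finite-dimensional space $V$. Then $\mathbb P_nG^2\ge EG(X)^2/2$ for all $G\in V$, except with probability at most $\dim(V)\exp\{-n/(8B)\}$.

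**Lemma S.1.** *We have $\Lambda=I+O(r)$. For $r\le r_0$, $R_r1=0$ and $R_rl=l$ for $l\in\mathcal L_0$. Moreover, uniformly in $u$,*

$$\|R_rg\|_2+|S_rg(u)|\le Cr^{-m/2}\|g\|_2,\qquad |S_rl(u)|\le C\log(1/r)\|l\|_2\quad(l\in\mathcal L_0),$$

$$\|R_rg\|_2+|S_rg(u)-g(u)|\le C\min\{r\operatorname{Lip}(g),\ r^s\|g\|_{C^s}\}.$$

*Proof.* Since $\log(1-\cos\theta)=2\log\theta-\log2+O(\theta^2)$, we have $\lambda_e(\ell_e)=1+O(r^2)$. For $e'\ne e$, the function $\ell_{e'}$ is smooth near $c_e$, so $\lambda_e(\ell_{e'})=O(r)$. The identities for $R_r$ follow from its definition and $\int\psi=0$.

Both $\lambda_e(g)$ and $S_rg(u)$ integrate $g$ against a function bounded by $Cr^{-m}$ and supported in a ball of radius $r$. This gives the first display, because the average of $|\ell_e|$ over any such ball is at most $C\log(1/r)$. The second display follows from Taylor expansion along geodesics and the moment conditions on $\varphi$ and $\psi$. ∎

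The bounds of Lemma S.1 carry over to $\mathbb H$-valued maps by testing against unit vectors.

**Lemma S.2.** *For $N\ge2$ and centered $g\in\Pi_N$,*

$$\|g\|_\infty\le CN^{m/2}(\log N)^{m/2+1}\operatorname{dist}(g,\mathcal L).$$

*Proof.* Write $g=l+g^\perp$ with $l\in\mathcal L_0$ and $\|g^\perp\|_2=\operatorname{dist}(g,\mathcal L)$. Bernstein's inequality on great circles gives $\operatorname{Lip}(g)\le N\|g\|_\infty$. For any $r\le r_0$, we have $l=R_rg-R_rg^\perp$, so

$$\|l\|_2\le C(rN\|g\|_\infty+r^{-m/2}\|g^\perp\|_2).$$

Applying Lemma S.1 to $g=(g-S_rg)+S_rl+S_rg^\perp$ gives

$$\|g\|_\infty\le C\log(1/r)\,(rN\|g\|_\infty+r^{-m/2}\|g^\perp\|_2).$$

Take $r=c/(N\log N)$, with $c$ so small that the coefficient of $\|g\|_\infty$ on the right is at most $1/2$. ∎

**Lemma S.3.** *Under the assumptions of Theorem 4.1, $\Pr(\mathcal E_n^c)\le C/n$, and for every real $v\in L^2(\nu)$,*

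$$E\Big[\Big\|\int(\hat F-F)v\,d\nu\Big\|^21_{\mathcal E_n}\Big]\le C\|v\|_2^2/n.\tag{S.4}$$

*Consequently, every bounded linear functional $L$ on $L^2(\sigma)$ that vanishes on $\mathcal L$ satisfies*

$$E\big[\|L(\hat f_T-f_T)\|^21_{\mathcal E_n}\big]\le C\|L\|^2/n.\tag{S.5}$$

*If $\mathcal T$ is fixed and $T$ lies on no cycle, then* (S.5) *holds for every bounded $L$, with $C$ depending also on $\mathcal T$.*

*Proof.* Let $G\in V_N$. Its constant term is $\int G\,d\nu$. Lemma S.2, the Cauchy–Schwarz inequality and Theorem 2.1 therefore give

$$\|G\|_\infty^2\le C|\mathcal T|N^m(\log N)^{m+2}\|G\|_2^2 .$$

We have $|\mathcal T|N^m\le Cn^{\kappa(1+m/s)+m/(2s)}$, and the exponent is less than one. Also, $\dim V_N$ is at most polynomial in $n$. The matrix Chernoff bound and (A1) yield $\Pr(\mathcal E_n^c)\le C/n$.

On $\mathcal E_n$, let $\omega\in V_N$ satisfy $\mathbb P_n(\omega G)=\int Gv\,d\nu$ for all $G\in V_N$. Taking $G=\omega$ shows that $\mathbb P_n\omega^2\le2A\|v\|_2^2$. Jackson's theorem provides $F_N$ in $V_N$, with coefficients in $\mathbb H$, such that

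$$\|F-F_N\|_\infty\le C|\mathcal T|N^{-s}\le Cn^{-1/2}.$$

By the normal equations,

$$\int(\hat F-F)v\,d\nu=\mathbb P_n(\omega\epsilon)+\mathbb P_n\{\omega(F-F_N)\}+\int(F_N-F)v\,d\nu .$$

Given the predictors, the first term has mean square at most $A\,\mathbb P_n\omega^2/n$. The other two have norm at most $Cn^{-1/2}\|v\|_2$. This proves (S.4).

Now let $L$ vanish on $\mathcal L$. For an additive $G$ with components $g_T$, Theorem 2.1 gives $|L(g_T)|\le c_m^{-1/2}\|L\|\,\|G\|_2$. Hence $L(g_T)=\int Gv\,d\nu$ for some $v$ with $\|v\|_2\le c_m^{-1/2}\|L\|$, and (S.5) follows. For the last assertion, use Corollary 2.2(iii) in place of Theorem 2.1. ∎

*Completion of the proof.* The event $\mathcal E_n^c$ contributes $O(1/n)$ to each risk. On $\mathcal E_n$, put $d=\hat f_T-f_T$, which is centered. Let $P_0$ and $P_{\mathcal L}$ be the projections onto $\mathcal L_0$ and $\mathcal L$. Then $P_0d=P_{\mathcal L}d$, and

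$$\tilde f_T-f_T=(P_M-P_{\mathcal L})d+(P_0-R_r)d-(I-P_M)f_T-R_rf_T .$$

The operator $P_M-P_{\mathcal L}$ is a projection of rank at most $(M+1)^2$. The operator $P_0-R_r$ has rank at most two and norm at most $Cr^{-m/2}$. Both vanish on $\mathcal L$. Apply (S.5) to their coordinates, Jackson's theorem to the third term, and Lemma S.1 to the fourth. The four mean squares are at most constant multiples of

$$M^2/n,\qquad r^{-m}/n,\qquad M^{-2s},\qquad r^{2s}.$$

The second and fourth terms lie in $\mathcal L$. This proves the first two bounds.

For the third bound, let $L(g)=S_r(g-\int g\,d\sigma-R_rg)(u)$. This functional vanishes on $\mathcal L$, and $\check f_T(u)=L(\hat f_T)$. By Lemma S.1,

$$\|L\|\le Cr^{-m/2}\log(1/r),\qquad \|L(f_T)-f_T(u)\|\le Cr^s\log(1/r).$$

The result follows from (S.5). ∎

### S.4. Proof of Theorem 4.2

*Upper bounds.* Theorem 4.1 gives the second row. If $T$ lies on no cycle, apply the last part of Lemma S.3 to the coordinates of $P_M$ and to $g\mapsto S_rg(u)$. The resulting risks are $O(M^2/n+M^{-2s})$ and $O(r^{-m}/n+r^{2s})$. To estimate $F$, project $\hat F$ onto $V_M$ in $L^2(\nu)$. By (S.4) and Jackson's theorem, the risk is $O(M^2/n+M^{-2s})$.

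*Lower bounds.* Take $p=1$, independent standard Gaussian errors, and responses in a one-dimensional subspace of $\mathbb H$. The Kullback–Leibler divergence between the samples generated by $F$ and $F'$ is $n\|F-F'\|_2^2/2$. We use Assouad's lemma and the two-point method [21, Chapter 2].

The first two coordinates of $u$ have density proportional to $(1-|x|^2)^{(m-3)/2}$ on the unit disc. This density is bounded above and below on $[-1/2,1/2]^2$. Place $M^2$ disjoint smooth bumps of width $1/M$ and height $cM^{-s}$ in that square, with arbitrary signs, and call their sum $g$. Set $f_0=\int g\,d\sigma$ and $f_T=g-f_0$, and set the other components to zero.

For small $c$, condition (A) holds, and changing one sign costs divergence at most $Cc^2nM^{-2s-2}\le Cc^2$. Assouad's lemma gives the lower bound $c'M^{-2s}$ for $F$. It also gives that bound for $f_T$, because $\mathbb P_nY$ estimates $f_0$ with squared error $O(1/n)$.

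Next let $g$ be a single radial bump of radius $r$ and height $cr^s$ about $c_e$, decomposed in the same way. Its divergence from the zero map is at most $Cc^2nr^{2s+m}\le Cc^2$, and $f_T(c_e)\asymp r^s$. Hence $\mathcal R_*(T)\ge c'r^{2s}$. This completes the first row.

Now let $T$ lie on a cycle. Assign the values $+1$ and $-1$ alternately along the cycle, and zero elsewhere, to obtain a circulation $a$. Choose a smooth $\chi$ on $[0,\infty)$ with $\chi(t)=\log t$ for $t\ge1$. Define

$$\ell_e^{\,r}(x)=\log r^2+\chi\{|x-c_e|^2/(2r^2)\},\qquad f_{T'}=cr^s\sum_{e\subset T'}a_{T',e}\,\ell_e^{\,r},\qquad f_0=0 .$$

On the sphere, $\ell_e^{\,r}=\ell_e$ outside $\{t_e<r^2\}$, and $\|\ell_e^{\,r}-\ell_e\|_2^2\le Cr^m$. On the cube, $|\ell_e^{\,r}|\le C\log(1/r)$, and its derivatives of order $j\ge1$ are $O(r^{-j})$. Hence $\|\ell_e^{\,r}\|_{C^s}\le Cr^{-s}$. The three functions $\ell_e^{\,r}$ are $\Gamma$-invariant and have equal means, so each $f_{T'}$ is centered. Thus (A) holds for small $c$.

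By Corollary 2.2(i),

$$F=cr^s\sum_{T'}\sum_{e\subset T'}a_{T',e}\,(\ell_e^{\,r}-\ell_e)(X_{T'}),\qquad\text{so}\qquad n\|F\|_2^2\le Cc^2nr^{2s+m}\le Cc^2 .$$

On the other hand, $\|f_T\|_2\asymp r^s$, and $|f_T(c_e)|\asymp r^s\log(1/r)$ for a side with $a_{T,e}\ne0$. Comparison with the zero map proves both lower bounds in the second row. ∎

### S.5. Proof of Theorem 4.3

The equations (4.1) are linear in the responses and in the solution. Where $\mathcal D_n$ is finite, we may center the components, absorbing their means into the intercept, and take conditional expectations given the predictors. By Jensen's inequality, it is enough to treat $\epsilon=0$.

Write $\mathcal Kg(u)=\int g(x)K_h(x,u)\,d\sigma(x)$, and let $\tau_h$ be the second moment of the geodesic distance under $K_h$. The support and the upper bound of $K_h$ give $\tau_h\asymp h^2$. Let $\Delta$ be the Laplace–Beltrami operator. By Taylor expansion and radial symmetry, uniformly on $\mathbb S^2$,

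$$\mathcal Kf_T-f_T=\tfrac14\tau_h\Delta f_T+o(h^2),\qquad \mathcal K^2f_T-f_T=\tfrac12\tau_h\Delta f_T+o(h^2).\tag{S.6}$$

In particular, $D(X)=\sum_T(f_T-\mathcal Kf_T)(X_T)$ is uniformly $O(h^2)$. Define the nonnegative bilinear form

$$\langle g,g'\rangle_h=\mathbb P_n\int g_+(x)g'_+(x)\prod_TK_h(x_T,X_T)\,d\sigma(x_T).$$

Let $d=\hat f^{\,\mathrm{sb}}-f$, with constants moved into $d_0$ so that each $d_T$ is centered. Put $\delta_n=\sum_T\|d_T\|_2$. The equations (4.1) become $\langle d,g\rangle_h=\mathcal B(g)$, where

$$\mathcal B(g)=\mathbb P_n\Big[D(X)\Big\{g_0+\sum_T\mathcal Kg_T(X_T)\Big\}\Big]-\sum_T\mathbb P_n\{\mathcal K(f_Tg_T)-\mathcal Kf_T\,\mathcal Kg_T\}(X_T).\tag{S.7}$$

*Step 1: an upper bound for $\langle d,d\rangle_h$.* We can write $\mathcal B(g)=g_0\mathbb P_nD+\sum_T\int g_T\beta_T\,d\sigma$ with

$$\beta_T(x)=\mathbb P_n\big[K_h(x,X_T)\{D(X)+\mathcal Kf_T(X_T)-f_T(x)\}\big].$$

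By (S.6), $E\beta_T(x)=O(h^2)$ uniformly. The expression in braces is $O(h)$ on the support of the kernel, and $\int K_h^2\,d\sigma\le Ch^{-2}$. Hence $\operatorname{var}\beta_T(x)\le C/n$. Since $\inf_n nh^4>0$, we get $\|\beta_T\|_2=O_p(h^2)$.

Let $\hat p_T(x)=\mathbb P_nK_h(x,X_T)$, so that $E\|\hat p_T\|_2^2\le1+C/(nh^2)$. Testing the equations with $g_+=1$ gives

$$d_0=\mathbb P_nD-\sum_T\int d_T\hat p_T\,d\sigma,\qquad\text{so}\qquad |d_0|\le Ch^2+O_p(1)\,\delta_n .$$

It follows that

$$\langle d,d\rangle_h=\mathcal B(d)\le O_p(h^2)\,(\delta_n+h^2).\tag{S.8}$$

*Step 2: a test tuple of small norm.* Let $l_0=0$ and $l_T=\sum_ea_{T,e}\ell_e$, so that $\sum_Tl_T(X_T)=0$ almost surely. Put

$$v_T(u)=\int\{l_T(x)-l_T(u)\}^2K_h(x,u)\,d\sigma(x).$$

Let $\theta$ be the distance from $u$ to the nearest collision point. For $\theta>2h$, the gradient bound for $\ell_e$ gives $v_T(u)\le Ch^2/\theta^2$. The region $\theta\le2h$ contributes $O(h^2)$ to $\int v_T\,d\sigma$. Indeed, the integral of $(\ell_e-\log h^2)^2$ over the ball of radius $3h$ about $c_e$ is $O(h^2)$, and $K_h$ is symmetric with integral one. Thus $\int v_T\,d\sigma\le Ch^2\log(1/h)$.

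Subtracting $\sum_Tl_T(X_T)=0$ from $l_+(x)$ and using the Cauchy–Schwarz inequality, we obtain

$$\langle l,l\rangle_h\le|\mathcal T|\sum_T\mathbb P_nv_T(X_T)=O_p\{h^2\log(1/h)\}.\tag{S.9}$$

*Step 3: the value of $\mathcal B(l)$.* For $g=l$, the first term in (S.7) equals

$$\mathbb P_n\Big[D\sum_T(\mathcal Kl_T-l_T)(X_T)\Big].$$

It is $o_p(h^2)$, because $|\mathcal Kl_T-l_T|^2\le v_T$.

Each remaining summand is an average of covariances under the kernel. The squares of these covariances are at most $Ch^2v_T(X_T)$. The variance of the average is therefore $O\{h^4\log(1/h)/n\}=o(h^4)$. By the symmetry of $\mathcal K$ and (S.6), its mean is

$$\int l_T\,(I-\mathcal K^2)f_T\,d\sigma=-\tfrac12\tau_h\int l_T\,\Delta f_T\,d\sigma+o(h^2).$$

On $\mathbb S^2$ we have $\Delta\ell_e=-1$ away from $c_e$, and $\ell_e$ has the singularity $2\log\theta$ at $c_e$. Green's formula then gives

$$\int\ell_e\,\Delta f_T\,d\sigma=f_T(c_e)-\int f_T\,d\sigma .$$

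Since $\sum_ea_{T,e}=0$, we conclude that

$$\mathcal B(l)=\tfrac12\tau_hJ+o_p(h^2).\tag{S.10}$$

*Step 4: conclusion.* By (S.8), (S.9) and the Cauchy–Schwarz inequality,

$$\mathcal B(l)^2=\langle d,l\rangle_h^2\le O_p\{h^4\log(1/h)\}\,(\delta_n+h^2).$$

By (S.10) and $J\ne0$, the left side is at least $ch^4$ with probability tending to one. Since $h^2\log(1/h)\to0$, it follows that $1/\delta_n=O_p\{\log(1/h)\}=O_p(\log n)$. Finally, $\mathcal D_n\ge\delta_n^2/|\mathcal T|$. ∎
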